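\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode,float}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{ESNP: Global Superlinear Convergence of Randomized Newton Pursuit at Relaxed Sparsity, with Nearly Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many gradients a pursuit method needs in high dimension to compete with the best $s$-sparse vector. Such a method may minimize the objective exactly over the coordinates it has selected, and it evaluates gradients only at points supported on them. We propose an entropic sampling Newton pursuit method (ESNP), which draws new coordinates from a distribution updated by Bregman gradient projection. Let the objective be $L$-smooth along single coordinates and restricted $l$-strongly convex on $\R^n$, and put $\kappa=L/l$. With constant probability, $K$ iterations from the origin give the relative error $2\exp\bigl(-\Omega(K^{3/2}/(\sqrt{\kappa s}\,\log(2\kappa n)))\bigr)$ using $O(\kappa s)$ nonzero entries. For convex objectives without strong convexity, the expected error against any vector $u$ is $\widetilde O(L\|u\|_1^2/K^3)$ using $O(K^3)$ nonzero entries. We prove nearly matching lower bounds for all randomized pursuit methods. Deterministic pursuit methods need $\Omega(\kappa s)$ gradients for constant accuracy, whereas ESNP needs $\widetilde O((\kappa s)^{1/3})$. The upper bounds have counterparts under relative smoothness, for separable kernels whose growth lies between the powers $p>1$ and $2$.
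\end{abstract}

\section{Introduction}

Compressed sensing, feature selection and portfolio design all ask for a good solution that uses few variables. Their common model is
\begin{equation}\label{eq:P}
\min_{x\in\R^n} f(x)\quad\text{s.t.}\quad \|x\|_0\le s,
\end{equation}
where $\|x\|_0$ counts the nonzero entries of $x$. Since \eqref{eq:P} is NP-hard, global guarantees usually take a relaxed form: one seeks a vector with $N\ge s$ nonzero entries whose value is nearly as small as that of the best $s$-sparse vector $u$.

Pursuit methods alternate between two operations. They evaluate the full gradient to select coordinates, and they refit on the selected coordinates. Examples are orthogonal matching pursuit (OMP) \cite{SSZ,Zhang}, CoSaMP \cite{NT} and hard thresholding pursuit \cite{Foucart}. The methods of \cite{Zhou,ZXQ} refit by a Newton step, which is exact for least squares, and converge quadratically near a solution. When $n$ is much larger than the support, the full gradients dominate the cost.

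Bregman distances replace Lipschitz continuity of the gradient by smoothness relative to a kernel \cite{BBT,BBCTW}. Chen, Han, Lv and Yao \cite{CHLY} combined them with Newton pursuit in the method BGPNP. They proved convergence to a stationary point with local linear and quadratic rates, and left global rates open. Their work suggests a question about the whole family of methods. {\it What is the best global rate that Newton pursuit can attain, and does non-Euclidean geometry help to attain it?}

We recall what is known. Let $f$ be $L$-smooth along single coordinates and restricted $l$-strongly convex, and put $\kappa=L/l$. For least squares, the first condition only bounds the column norms. Shalev-Shwartz, Srebro and Zhang \cite{SSZ} showed that OMP reaches relative accuracy $\varepsilon$ with $O(\kappa s\log(1/\varepsilon))$ gradients and nonzero entries. Axiotis and Sviridenko \cite{AS1} reduced the support to $O(\kappa s)$, still with $\widetilde O(\kappa s)$ gradients. Under a small-set expansion hypothesis, no polynomial-time method lowers the exponent of $\kappa$ in this support size \cite{LMW}. Methods that select many coordinates per gradient can be much faster, but their guarantees use additional structure. This may be a restricted isometry property \cite{Foucart,NT,WKS} or smoothness along all directions with about $N$ nonzero entries \cite{AS2,JTK}. The latter smoothness constant can be of order $NL$.

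Without strong convexity, OMP has error $O(L\|u\|_1^2/K)$ after $K$ gradients \cite{SSZ}. Nesterov's method with an entropy kernel \cite{Nes05} has error $\widetilde O(L\|u\|_1^2/K^2)$ and uses dense iterates. Up to logarithms, this is optimal in high dimension for deterministic methods that use only local information \cite{GN}. The closest result to ours is that of Karmarkar, O'Carroll and Sidford \cite{KOS}, who solve matrix games with $\widetilde O(\varepsilon^{-2/3})$ matrix-vector products. For a consistent least-squares problem on an $\ell_1$ ball, this corresponds to the rate $K^{-3}$. Their method relies on bilinearity and on products with dense vectors.

In this paper the Bregman step acts on a probability distribution over the coordinates, and the support is sampled from that distribution. Each iteration uses one full gradient and one exact minimization on the current support. The contributions are as follows.
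\begin{enumerate}
\item[\rm(i)] Under the two conditions above, ESNP has, with constant probability, a global error bound whose exponent grows like $K^{3/2}$ (Theorem~\ref{thm:super}). It reaches accuracy $\varepsilon$ with $O\bigl((\kappa s)^{1/3}(\log(2\kappa n)\log(2/\varepsilon))^{2/3}\bigr)$ gradients and $O(\kappa s)$ nonzero entries. With support size $\widetilde O(\kappa s^3)$, and restricted strong convexity at that level, it reaches the value $f(u)$ with $\widetilde O(s)$ gradients (Theorem~\ref{thm:finite}).
\item[\rm(ii)] For convex $f$, the expected error is $\widetilde O(L\|u\|_1^2/K^3)$ with $O(K^3)$ nonzero entries (Theorem~\ref{thm:convex}). Thus, up to logarithms, the guarantee of $N$ steps of OMP is obtained from $N^{1/3}$ gradients, with no incoherence condition. The theorems in (i) and (ii) are proved under relative smoothness, with kernel-dependent bounds, for a class of separable kernels that contains the one used in \cite{CHLY}.
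\item[\rm(iii)] When $n$ is large compared with the number of selected coordinates, these rates are optimal up to logarithms among pursuit methods in the sense of Definition~\ref{def:pursuit}. In the Euclidean case the optimal number of gradients is, up to a factor $\log(\kappa n)$,
\[
\min\bigl\{s,\ (\kappa s)^{1/3}\log^{2/3}(1/\varepsilon)\bigr\}\qquad(\kappa\ge2,\ \varepsilon\le1/12).
\]
Deterministic pursuit methods need $\Omega(\kappa s)$ gradients (Corollary~\ref{cor:main}). This includes BGPNP started at the origin with a kernel of our class.
\end{enumerate}
All bounds are nonasymptotic, and ``superlinear'' refers to the growth of the exponent.

Several ingredients have earlier sources. Sampling, solving and increasing the weights of violated constraints is due to Clarkson \cite{Clarkson}. Assadi \cite{Assadi} used this scheme, with an average over an optimal solution, to save passes in streaming matching. Random prefixes appear in the adaptive sequencing of \cite{BRS}, and entropic projection onto a truncated simplex appears in \cite{HW}. A cube root that comes from charging large updates to the progress of an energy appears in \cite{CKMST}. Following the unselected part of $u$ across scales goes back to Zhang's analysis of OMP \cite{Zhang}. Our randomized lower bounds are block versions of Nesterov's chain \cite{Nes04}.

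Section 2 states the assumptions. Section 3 studies restricted minimizers and the entropic step. Section 4 presents ESNP and its rate without strong convexity. Section 5 proves the superlinear rate, Section 6 proves the lower bounds, and Section 7 concludes.

\section{Preliminaries}

Write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $S_N=\{x\in\R^n:\|x\|_0\le N\}$. For $\Gamma\subseteq[n]$, let $\bar\Gamma=[n]\setminus\Gamma$ and $\R^n_\Gamma=\{x:\supp(x)\subseteq\Gamma\}$. The Euclidean norm is $\|\cdot\|$, the coordinate vectors are $e_j$, and $|g|$ is taken componentwise. The symbol $\widetilde O$ hides logarithmic factors.

\subsection{Bregman Distance}

For a differentiable function $h$, let
\[
D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle .
\]
On positive probability vectors, the negative entropy gives $\KL(\pi',\pi)=\sum_j\pi'_j\ln(\pi'_j/\pi_j)$. The algorithm uses only $\KL$. The regularity of $f$ is measured by a second kernel.

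\begin{definition}[$p$-kernel]
Let $1<p\le2$ and $q=p/(p-1)$. We call $h(x)=\sum_j\varphi(x_j)$ a $p$-kernel if $\varphi:\R\to\R$ is even, strictly convex and differentiable, $\varphi(0)=0$, and
\begin{equation}\label{eq:growth}
\rho^p\varphi(t)\le\varphi(\rho t)\le\rho^2\varphi(t),\qquad t\in\R,\ \rho\ge1 .
\end{equation}
\end{definition}

The Euclidean kernel $\varphi(t)=t^2/2$ has $p=q=2$. Other examples are $|t|^p/p$ and the kernel $t^2/2+\frac{2\beta}{3}|t|^{3/2}$ of \cite{CHLY}, for which $p=3/2$ and $q=3$.

\subsection{Key Assumption and Lemma}

The following assumption is in force in Sections 3--5. We exclude $u=0$ because the iterates will always satisfy $f(x^k)\le f(0)$.

\begin{assumption}\label{ass}
Let $h$ be a $p$-kernel, $N$ a positive integer, $u\in\R^n\setminus\{0\}$, $L>0$ and $0\le l\le L$. The function $f:\R^n\to\R$ is differentiable, and
\begin{enumerate}
\item[\rm(a)] $f$ attains its minimum on $\R^n_\Gamma$ whenever $|\Gamma|\le N$;
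\item[\rm(b)] $D_f(x+te_j,x)\le L\varphi(t)$ for all $x\in S_N$, $j\notin\supp(x)$ and $t\in\R$;
\item[\rm(c)] $D_f(u,x)\ge lD_h(u,x)$ for all $x\in S_N$.
\end{enumerate}
\end{assumption}

Since $D_h(x+te_j,x)=\varphi(t)$ when $x_j=0$, condition (b) is relative smoothness along one new coordinate. It holds if $Lh-f$ is convex. Condition (c) holds if $f-lh$ is convex, but it involves only the single vector $u$, which need not be stationary. For $f(x)=\frac12\|Ax-y\|^2$, the Euclidean kernel and $\|u\|_0\le s$, it suffices that the columns of $A$ have norm at most $\sqrt L$ and that $\|Ax\|^2\ge l\|x\|^2$ on $S_{N+s}$.

We measure errors against the initial quantity
\[
\Phi_0=(f(0)-f(u))_++l\,h(u).
\]
Put $\omega=L\varphi$ and $\omega^*(y)=\sup_t\{yt-\omega(t)\}$.

\begin{lemma}\label{lem:conj}
The function $\omega^*$ is finite, even, convex, nondecreasing on $[0,\infty)$ and zero only at $0$. Moreover,
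\[
\rho^2\omega^*(y)\le\omega^*(\rho y)\le\rho^q\omega^*(y),\qquad y\in\R,\ \rho\ge1 .
\]
\end{lemma}

\begin{proof}
The first assertions hold because $\omega$ is even, grows superlinearly and satisfies $\omega(0)=\omega'(0)=0$. By \eqref{eq:growth} and $p(q-1)=q$,
\begin{align*}
\omega^*(\rho y)&=\sup_t\{\rho^2yt-\omega(\rho t)\}\ge\rho^2\omega^*(y),\\
\omega^*(\rho y)&=\sup_t\{\rho^qyt-\omega(\rho^{q-1}t)\}\le\rho^q\omega^*(y).\qedhere
\end{align*}
\end{proof}

\section{Characterizations of Restricted Minimizers and the Entropic Step}

For each $\Gamma$ with $|\Gamma|\le N$, fix a minimizer $x(\Gamma)$ of $f$ on $\R^n_\Gamma$. Define
\begin{gather*}
F(\Gamma)=f(x(\Gamma)),\qquad g(\Gamma)=\nabla f(x(\Gamma)),\qquad \delta(\Gamma)=(F(\Gamma)-f(u))_+,\\
\Phi(\Gamma)=\delta(\Gamma)+l\sum_{j\in\bar\Gamma}\varphi(u_j),\qquad R(\Gamma)=\sum_{j\in\bar\Gamma}|u_j| .
\end{gather*}
None of $F,\delta,\Phi,R$ increases when $\Gamma$ grows, and $\Phi(\emptyset)=\Phi_0$.

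\begin{lemma}\label{lem:basic}
Let $|\Gamma|<N$ and $g=g(\Gamma)$.
\begin{enumerate}
\item[\rm(i)] $F(\Gamma\cup\{j\})\le F(\Gamma)-\omega^*(g_j)$ for every $j\in[n]$.
\item[\rm(ii)] If $\delta(\Gamma)>0$, then $\Phi(\Gamma)\le\sum_{j\in\bar\Gamma}|g_j||u_j|$. In particular, $g\ne0$ and $R(\Gamma)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x=x(\Gamma)$. Optimality gives $g_j=0$ for $j\in\Gamma$, which proves (i) for these $j$. For $j\notin\Gamma$, condition (b) gives $F(\Gamma\cup\{j\})\le f(x)+tg_j+\omega(t)$, and we minimize over $t$.

For (ii), note that $\langle g,x\rangle=0$ and $D_h(u,x)\ge\sum_{j\in\bar\Gamma}\varphi(u_j)$. Hence condition (c) gives $\Phi(\Gamma)\le-\langle g,u\rangle\le\sum_{j\in\bar\Gamma}|g_j||u_j|$.
\end{proof}

When $l>0$, the gradient is bounded below by a function of the gap. The next lemma shows that an associated integral converges at zero. This is why the support size will not depend on the accuracy.

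\begin{lemma}\label{lem:Y}
Let $l>0$ and $\|u\|_0\le s$, and put
\begin{equation}\label{eq:M}
\kappa=L/l,\qquad M=2^q\kappa^{q-1}s .
\end{equation}
There is an increasing function $Y:(0,\infty)\to(0,\infty)$ such that
\begin{equation}\label{eq:int}
\int_0^\infty\frac{dt}{\omega^*(Y(t))}\le M
\end{equation}
and, whenever $|\Gamma|<N$ and $\delta(\Gamma)>0$,
\begin{equation}\label{eq:Y}
Y(\delta(\Gamma))\le\frac{\Phi(\Gamma)}{R(\Gamma)}\le\max_{j\in\supp(u)}|g_j(\Gamma)| .
\end{equation}
\end{lemma}

\begin{proof}
For $j\in\supp(u)$, let $c_j=l\varphi(u_j)/|u_j|>0$, and put
\[
\psi(y)=\sum_{j\in\supp(u)}|u_j|\,(y-c_j)_+ .
\]
Then $\psi$ is an increasing bijection from $(\min_jc_j,\infty)$ onto $(0,\infty)$. Let $Y$ be its inverse. For $y=\Phi(\Gamma)/R(\Gamma)$ we have
\[
\psi(y)\ge\sum_{j\in\bar\Gamma}\bigl(y|u_j|-l\varphi(u_j)\bigr)=\delta(\Gamma).
\]
This proves the first inequality in \eqref{eq:Y}. The second follows from Lemma~\ref{lem:basic}(ii).

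Substitute $t=\psi(y)$ and use $\omega^*(y)\ge(y/c_j)^2\omega^*(c_j)$ for $y\ge c_j$. This gives
\[
\int_0^\infty\frac{dt}{\omega^*(Y(t))}=\sum_{j\in\supp(u)}|u_j|\int_{c_j}^\infty\frac{dy}{\omega^*(y)}\le\sum_{j\in\supp(u)}\frac{l\varphi(u_j)}{\omega^*(c_j)} .
\]
By Lemma~\ref{lem:conj},
\[
(2\kappa)^q\omega^*(c_j)\ge\omega^*(2\kappa c_j)\ge2\kappa c_j|u_j|-\omega(u_j)=L\varphi(u_j).
\]
So each of the at most $s$ terms of the last sum is at most $(2\kappa)^q/\kappa$, which proves \eqref{eq:int}.
\end{proof}

For $0<\theta\le1$, define the truncated simplex and a logarithmic factor by
\[
\mathcal P_\theta=\Bigl\{\pi\in\R^n:\sum_j\pi_j=1,\ \pi_j\ge\frac{\theta}{2n}\text{ for all }j\Bigr\},\qquad \Lambda=\log_2\frac{2n}{\theta}.
\]

\begin{lemma}\label{lem:entropy}
Let $\pi\in\mathcal P_\theta$ and $b\in[0,1]^n$ satisfy $\langle\pi,b\rangle\le\theta$, and let
\begin{equation}\label{eq:step}
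\pi^+=\arg\min_{\pi'\in\mathcal P_\theta}\bigl\{\KL(\pi',\pi)-(\ln2)\langle b,\pi'\rangle\bigr\}.
\end{equation}
Then $\pi^+_j=\max\{\theta/(2n),\,\pi_j2^{b_j}/W\}$ for a normalizing constant $W>0$, and
\[
b_j\le\log_2(\pi_j^+/\pi_j)+3\theta,\qquad j\in[n].
\]
\end{lemma}

\begin{proof}
The formula for $\pi^+$ is the Karush--Kuhn--Tucker condition of \eqref{eq:step}. Summing it and using $2^{b_j}\le1+b_j$ gives $1\le\theta/2+(1+\theta)/W$. On $[0,1]$ we have $1+\theta\le2^{2\theta}$ and $1-\theta/2\ge2^{-\theta}$. Hence $W\le2^{3\theta}$ and $\pi_j^+\ge\pi_j2^{b_j-3\theta}$.
\end{proof}

\section{An Entropic Sampling Newton Pursuit Method}

Each iteration samples $r$ coordinates, refits on a random prefix of the sample, and evaluates the gradient there. Coordinates with a large partial derivative then become more likely to be sampled. Throughout Sections 4 and 5, the parameters satisfy
\begin{equation}\label{eq:par}
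0<\theta\le1,\qquad r\theta^q\ge1,\qquad K(r+1)\le N .
\end{equation}

\begin{algorithm}[H]
\caption{ESNP: Entropic Sampling Newton Pursuit}
\begin{algorithmic}[1]
\Require Positive integers $K,r$ and a parameter $\theta$.
\State Set $\Omega_0=\emptyset$ and $\pi^1=(1/n,\dots,1/n)$.
\For{$k=1,\dots,K$}
\State \textbf{Sampling}: Draw $j_1,\dots,j_r$ from $\pi^k$ and $m$ uniformly from $\{0,\dots,r-1\}$, all independently. Set $\Gamma_k=\Omega_{k-1}\cup\{j_1,\dots,j_m\}$.
\State \textbf{Newton pursuit}: Compute $x(\Gamma_k)$ and $g^k=\nabla f(x(\Gamma_k))$. Choose $j^*$ with $|g^k_{j^*}|=\|g^k\|_\infty$ and set $\Omega_k=\Omega_{k-1}\cup\{j_1,\dots,j_r,j^*\}$.
\State \textbf{Bregman gradient projection}: Set
\[
\gamma_k=\langle\pi^k,|g^k|\rangle/\theta,\qquad b^k_j=\min\{1,|g^k_j|/\gamma_k\},
\]
with $b^k=0$ if $g^k=0$. Obtain $\pi^{k+1}$ from $\pi^k$ and $b^k$ by \eqref{eq:step}.
\EndFor
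\State Output $x(\Omega_K)$.
\end{algorithmic}
\end{algorithm}

We write $x^k=x(\Omega_k)$, so that $\|x^k\|_0\le k(r+1)$. Only $x^K$ has to be computed. The method has no step size. For least squares, $x(\Gamma_k)$ is given by one restricted Newton system. For general $f$ we assume, as in \cite{AS1,SSZ,Zhang}, that the restricted problem is solved exactly.

\subsection{Convergence Analysis}

The sets are nested: $\Omega_{k-1}\subseteq\Gamma_k\subseteq\Omega_k$. Put
\[
\delta_k=\delta(\Gamma_k),\quad \Phi_k=\Phi(\Gamma_k),\quad R_k=R(\Gamma_k),\quad G_k=\max\{\gamma_k,\|g^k\|_\infty\}.
\]
Call iteration $k$ \emph{active} if $f(x^k)>f(u)$, and let $\chi_k$ be the indicator of this event. The active iterations form an initial segment of $\{1,\dots,K\}$. On them, $\delta_k$, $R_k$ and $\gamma_k$ are positive by Lemma~\ref{lem:basic}(ii). A product containing $\chi_k$ is read as zero when $\chi_k=0$.

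The analysis combines two opposing estimates. The first holds for every outcome of the sampling. It says that $G_k$ must be large on average as long as the gap remains large.

\begin{theorem}[Fundamental inequality]\label{thm:fund}
Let $I\subseteq\{1,\dots,K\}$ be an interval with first element $a$. Then
\begin{equation}\label{eq:hits}
\sum_{k\in I}b_j^k\le\Lambda+3\theta|I|,\qquad j\in[n].
\end{equation}
If all iterations in $I$ are active, then
\begin{equation}\label{eq:fund}
\sum_{k\in I}\frac{\Phi_k}{G_k}\le(\Lambda+3\theta|I|)\,R_a .
\end{equation}
\end{theorem}

\begin{proof}
The definition of $\gamma_k$ gives $\langle\pi^k,b^k\rangle\le\theta$. Sum the inequality of Lemma~\ref{lem:entropy} over $I$. The logarithms telescope, and all probabilities lie in $[\theta/(2n),1]$. This proves \eqref{eq:hits}.

For active $k\in I$ we have $|g^k_j|/G_k\le b^k_j$ and $\bar\Gamma_k\subseteq\bar\Gamma_a$. Lemma~\ref{lem:basic}(ii) therefore gives $\Phi_k/G_k\le\sum_{j\in\bar\Gamma_a}|u_j|b^k_j$. Summing over $I$ and applying \eqref{eq:hits} proves \eqref{eq:fund}.
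\end{proof}

The second estimate says that a large $G_k$ forces a decrease of the objective in expectation. It is the only step that uses the sampling.

\begin{lemma}[Sufficient descent]\label{lem:descent}
Let $v:(0,\infty)\to(0,\infty)$ be nonincreasing, with $V(d)=\int_0^dv(t)\,dt$ finite for all $d\ge0$. Put $\Delta_k=V(\delta(\Omega_{k-1}))-V(\delta(\Omega_k))$. Then, for $1\le k\le K$,
\begin{align}
\chi_kv(\delta_k)\,\omega^*(\|g^k\|_\infty)&\le\Delta_k,\label{eq:d1}\\
\E\bigl[\chi_kv(\delta_k)\,\omega^*(\gamma_k)\bigr]&\le\E[\Delta_k]/(r\theta^q),\label{eq:d2}\\
\E\bigl[\chi_kv(\delta_k)\,\omega^*(G_k)\bigr]&\le2\,\E[\Delta_k].\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
For $|\Gamma|<N$, let $w(\Gamma)=v(\delta(\Gamma))$ if $\omega^*(\|g(\Gamma)\|_\infty)<\delta(\Gamma)$, and $w(\Gamma)=0$ otherwise. We claim that
\begin{equation}\label{eq:w}
w(\Gamma)\,\omega^*(g_j(\Gamma))\le V(\delta(\Gamma))-V(\delta(\Gamma\cup\{j\})),\qquad j\in[n].
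\end{equation}
This is clear if $w(\Gamma)=0$. Otherwise $\delta(\Gamma)-\omega^*(g_j(\Gamma))$ is positive, and it is at least $\delta(\Gamma\cup\{j\})$ by Lemma~\ref{lem:basic}(i). Then \eqref{eq:w} follows because $v$ is nonincreasing.

If iteration $k$ is active, Lemma~\ref{lem:basic}(i) with $j=j^*$ gives
\begin{equation}\label{eq:greedy}
0<\delta(\Omega_k)\le\delta_k-\omega^*(\|g^k\|_\infty).
\end{equation}
Hence $\chi_kv(\delta_k)\le w(\Gamma_k)$ in all cases. Since $\Omega_{k-1}\subseteq\Gamma_k$ and $\Gamma_k\cup\{j^*\}\subseteq\Omega_k$, inequality \eqref{eq:w} with $j=j^*$ proves \eqref{eq:d1}.

Now let $\E_k$ denote expectation given the first $k-1$ iterations, and put $P_i=\Omega_{k-1}\cup\{j_1,\dots,j_i\}$. We have $\Gamma_k=P_m$ with $m$ uniform. Moreover, $j_{i+1}$ has law $\pi^k$ and is independent of $P_i$. Therefore
\[
\E_k\Bigl[w(\Gamma_k)\sum_j\pi^k_j\,\omega^*(g^k_j)\Bigr]
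=\frac1r\sum_{i=0}^{r-1}\E_k\bigl[w(P_i)\,\omega^*(g_{j_{i+1}}(P_i))\bigr]\le\frac{\E_k[\Delta_k]}{r}.
\]
The last step holds because \eqref{eq:w} telescopes and $P_r\subseteq\Omega_k$. By Lemma~\ref{lem:conj} and Jensen's inequality,
\[
\omega^*(\gamma_k)\le\theta^{-q}\,\omega^*(\langle\pi^k,|g^k|\rangle)\le\theta^{-q}\sum_j\pi_j^k\,\omega^*(g_j^k).
\]
This proves \eqref{eq:d2}. Adding \eqref{eq:d1} and \eqref{eq:d2} and using $r\theta^q\ge1$ gives \eqref{eq:d3}.
\end{proof}

\subsection{Convergence Rate without Strong Convexity}

\begin{theorem}\label{thm:convex}
Let Assumption~\ref{ass} hold with $l=0$, and let \eqref{eq:par} hold. Then
\[
\E\bigl(f(x^K)-f(u)\bigr)_+\le4KL\,\varphi\Bigl(\frac{32(\Lambda+3\theta K)\|u\|_1}{K^2}\Bigr).
\]
In particular, for the Euclidean kernel with $\theta=1/K$ and $r=K^2$,
\[
\E\bigl(f(x^K)-f(u)\bigr)_+\le\frac{2048\,L\|u\|_1^2\log_2^2(16nK)}{K^3},\qquad \|x^K\|_0\le K^3+K .
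\]
\end{theorem}

\begin{proof}
For $1\le i\le K$, put
\[
E_i=\E\,\delta(\Omega_i),\qquad t_i=32(\Lambda+3\theta i)\|u\|_1/i^2,\qquad U_i=i\,\omega(t_i).
\]
If $i\le i'$, then $t_i\le(i'/i)^2t_{i'}$, so \eqref{eq:growth} gives
\begin{equation}\label{eq:U}
U_i\le(i'/i)^3U_{i'} .
\end{equation}
We show by induction that $E_i\le U_i/2$ whenever $i\le K$ is a power of two.

If iteration $1$ is active, then \eqref{eq:greedy} and Lemma~\ref{lem:basic}(ii) give
\[
\delta(\Omega_1)\le\|u\|_1\|g^1\|_\infty-\omega^*(\|g^1\|_\infty)\le\omega(\|u\|_1)\le U_1/2 .
\]
Otherwise $\delta(\Omega_1)=0$. Hence $E_1\le U_1/2$.

Let $2i\le K$ and $I=\{i+1,\dots,2i\}$. If iteration $2i$ is active, then every $k\in I$ is active and $\Phi_k\ge\delta(\Omega_{2i})$. We apply \eqref{eq:fund}, then $i^2\le(\sum_IG_k)(\sum_IG_k^{-1})$, and then the Fenchel--Young inequality:
\[
32\,\delta(\Omega_{2i})\le t_i\sum_{k\in I}\chi_kG_k\le U_i+\sum_{k\in I}\chi_k\,\omega^*(G_k).
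\]
This also holds if iteration $2i$ is not active. Taking expectations and using \eqref{eq:d3} with $v\equiv1$, we obtain $32E_{2i}\le U_i+2E_i\le2U_i$. By \eqref{eq:U}, $E_{2i}\le U_{2i}/2$, which completes the induction.

Finally, take the power of two $i$ with $i\le K<2i$. Then $E_K\le E_i\le U_i/2\le4U_K$. For $\theta=1/K$ we have $\Lambda+3\theta K=\log_2(16nK)$, which gives the Euclidean bound.
\end{proof}

For the kernel of \cite{CHLY}, the choice $\theta=1/K$, $r=K^3$ gives the rate $\widetilde O\bigl(L\|u\|_1^2K^{-3}+\beta L\|u\|_1^{3/2}K^{-2}\bigr)$.

\section{Globally Superlinear Convergence}

In this section $l>0$ and $\|u\|_0\le s$. We use $\kappa$, $M$ and $Y$ from Lemma~\ref{lem:Y}, and we apply Lemma~\ref{lem:descent} with $v(t)=1/\omega^*(Y(t))$. By \eqref{eq:int}, for every outcome of the sampling,
\begin{equation}\label{eq:budget}
\sum_{k=1}^K\Delta_k\le M .
\end{equation}

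\begin{theorem}[Global superlinear rate]\label{thm:super}
Let Assumption~\ref{ass} hold with $l>0$ and $\|u\|_0\le s$, let \eqref{eq:par} hold, and let $0<\eta<1$.
\begin{enumerate}
\item[\rm(i)] With probability at least $1-\eta$, simultaneously for all $k$ with $288M\theta^2/\eta\le k\le K$,
\begin{equation}\label{eq:super}
f(x^k)-f(u)\le2\Phi_0\cdot2^{-\frac1\Lambda\sqrt{\eta k^3/(32M)}} .
\end{equation}
\item[\rm(ii)] If $K>M$, then $f(x^K)\le f(u)$ for every outcome of the sampling.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For active $k$, put $z_k=G_k/Y(\delta_k)$. By \eqref{eq:Y}, $z_k\ge1$. Lemma~\ref{lem:conj} then gives $z_k^2\le v(\delta_k)\,\omega^*(G_k)$. By \eqref{eq:d3} and \eqref{eq:budget}, the sum $Z=\sum_{k=1}^K\chi_kz_k^2$ satisfies $\E Z\le2M$. By Markov's inequality, $Z\le2M/\eta$ with probability at least $1-\eta$. We work on this event.

Let $288M\theta^2/\eta\le T\le K$. If iteration $T$ is not active, \eqref{eq:super} is trivial for $k=T$. Otherwise $\Phi_0\ge\Phi_1\ge\dots\ge\Phi_T>0$. Partition $\{1,\dots,T\}$ into the possibly empty intervals
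\[
I_i=\{1\le k\le T:\ 2^{-i}\Phi_0<\Phi_k\le2^{1-i}\Phi_0\},\qquad i=1,\dots,J,
\]
where $J$ is determined by $T\in I_J$. Let $a$ be the first element of a nonempty $I_i$. For $k\in I_i$, inequality \eqref{eq:Y} and $\delta_k\le\delta_a$ give
\[
2\Phi_k\ge\Phi_a\ge R_aY(\delta_a)\ge R_aY(\delta_k).
\]
Hence \eqref{eq:fund} yields $\sum_{k\in I_i}z_k^{-1}\le2(\Lambda+3\theta|I_i|)$. Summing over $i$, we obtain
\[
\sum_{k=1}^Tz_k^{-1}\le2(\Lambda J+3\theta T).
\]
H\"older's inequality applied to $1=z_k^{-2/3}z_k^{2/3}$ now gives
\[
T^{3/2}\le\Bigl(\sum_{k=1}^Tz_k^{-1}\Bigr)\Bigl(\sum_{k=1}^Tz_k^2\Bigr)^{1/2}\le2(\Lambda J+3\theta T)\sqrt{2M/\eta}.
\]
Consequently,
\[
\Lambda J\ge\sqrt{\frac{\eta T^3}{8M}}-3\theta T\ge\sqrt{\frac{\eta T^3}{32M}},
\]
where the last step uses $T\ge288M\theta^2/\eta$. Since $f(x^T)-f(u)\le\Phi_T\le2^{1-J}\Phi_0$, this proves (i).

(ii) By \eqref{eq:Y}, $v(\delta_k)\,\omega^*(\|g^k\|_\infty)\ge1$ for active $k$. So \eqref{eq:d1} gives $\chi_k\le\Delta_k$. By \eqref{eq:budget}, at most $M$ iterations are active.
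\end{proof}

If $\theta^2\le\eta/(288M)$, then \eqref{eq:super} holds from the first iteration on. If only the final iterate matters, a larger $\theta$ and a smaller sample suffice.

\begin{corollary}\label{cor:euclid}
In Theorem~\ref{thm:super}, let $h=\frac12\|\cdot\|^2$, $K\le4\kappa s+1$, $r=\lceil1152\kappa s/(\eta K)\rceil$ and $\theta=r^{-1/2}$. Then $\|x^K\|_0\le K(r+1)\le1200\kappa s/\eta$ and, with probability at least $1-\eta$,
\[
f(x^K)-f(u)\le2\Phi_0\cdot2^{-\frac{1}{12\Lambda}\sqrt{\eta K^3/(\kappa s)}} .
\]
\end{corollary}

\begin{proof}
Here $M=4\kappa s$, so $288M\theta^2/\eta\le K$ and $32M\le144\kappa s$. Also $K(r+1)\le1152\kappa s/\eta+2K$ and $K\le5\kappa s$.
\end{proof}

By Theorem~\ref{thm:super}(ii), larger values of $K$ are never needed. The next theorem shows that, with a larger sample, the number of iterations can be made independent of both the accuracy and $\kappa$.

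\begin{theorem}[Finite termination]\label{thm:finite}
Under the assumptions of Theorem~\ref{thm:super}, let
\[
\theta=\frac1{6s},\qquad r\ge\frac{(6s)^qM}{\eta s},\qquad K\ge2s(\Lambda+1)=2s\log_2(24ns).
\]
Then $f(x^K)\le f(u)$ with probability at least $1-\eta$. For the Euclidean kernel, the condition on $r$ reads $r\ge144\kappa s^2/\eta$.
\end{theorem}

\begin{proof}
We count the active iterations in two groups. If $\gamma_k>Y(\delta_k)$, then $v(\delta_k)\,\omega^*(\gamma_k)\ge1$. By \eqref{eq:d2} and \eqref{eq:budget}, the expected number of such active iterations is at most $M/(r\theta^q)\le\eta s$. With probability at least $1-\eta$, there are fewer than $s$ of them.

If $\gamma_k\le Y(\delta_k)$, then \eqref{eq:Y} shows that $b_j^k=1$ for some $j\in\supp(u)$. By \eqref{eq:hits}, there are at most $s(\Lambda+3\theta K)=s\Lambda+K/2$ such iterations.

So, with probability at least $1-\eta$, fewer than $s+s\Lambda+K/2\le K$ iterations are active. In that case iteration $K$ is not active.
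\end{proof}

\section{Lower Bounds}

\begin{definition}[Pursuit method]\label{def:pursuit}
Let $K,N\ge1$. A $(K,N)$-pursuit method maintains a set $O\subseteq[n]$ of opened coordinates, initially empty. At all times it knows the entire restriction of $f$ to $\R^n_O$. Adaptively and in any order, it may open at most $N$ coordinates and query $\nabla f$ at most $K$ times, each time at a point of the current $\R^n_O$. It has no other access to $f$. It outputs some $\hat x\in\R^n_O$. Its computation is unlimited and may be randomized.
\end{definition}

ESNP is a $(K,K(r+1))$-pursuit method. OMP, CoSaMP and hard thresholding pursuit, started at the origin, are deterministic pursuit methods. So is BGPNP, started at the origin with a $p$-kernel and a fixed rule for ties. Indeed, at sparsity level $s'$, its line search uses only the current support and the $s'$ largest partial derivatives (in absolute value) outside it. Its Newton step uses at most $s'$ coordinates. Hence $k$ iterations of BGPNP form a $(2k,2ks')$-pursuit method. Methods that query dense points, such as those of \cite{KOS,Nes05}, or that read a design matrix directly, lie outside this model.

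All functions constructed below satisfy Assumption~\ref{ass} at every level $N$.

\subsection{Randomized Methods}

\begin{lemma}\label{lem:chain}
Let $d>K$ and $n\ge4dtN$. Choose disjoint sets $B_1,\dots,B_d\subseteq[n]$ of size $t$ uniformly at random, and put $X_i=\sum_{j\in B_i}x_j$. Let
\[
f(x)=\zeta(X_1)+\sum_{i=1}^{d-1}\xi(X_i-X_{i+1})+\frac l2\|x\|^2,
\]
where $\zeta,\xi$ are fixed differentiable functions and $\xi'(0)=0$. With probability at least $1/2$, the output of a given $(K,N)$-pursuit method vanishes on $B_{K+1}\cup\dots\cup B_d$.
\end{lemma}

\begin{proof}
Fix the internal randomness of the method, and reveal $B_k$ to it together with the $k$th gradient. Call an opening made after exactly $k$ gradients \emph{premature} if the coordinate lies in $B_{k+1}\cup\dots\cup B_d$.

Suppose that $k$ gradients have been queried and no opening has been premature. Then $X_{k+1}=\dots=X_d=0$ on $\R^n_O$, so the restriction of $f$ is determined by $B_1,\dots,B_k$. At a point of $\R^n_O$, the gradient vanishes on $B_{k+2},\dots,B_d$, as it does on unopened coordinates outside all blocks. So the next gradient is determined by $B_1,\dots,B_{k+1}$.

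It follows that, given such a history, the unrevealed blocks are uniformly placed among the coordinates that are neither opened nor revealed. There are at least $n-dt-N\ge2dtN$ of these. The next opening is therefore premature with probability at most $1/(2N)$. A union bound over the $N$ openings completes the proof.
\end{proof}

By averaging, some fixed choice of the blocks gives the same conclusion with probability at least $1/2$ over the randomness of the method alone.

\begin{theorem}\label{thm:lb}
Let $h=\frac12\|\cdot\|^2$, $\kappa=L/l\ge2$, $2K\le s$ and $n\ge4sN$. For every $(K,N)$-pursuit method there is a quadratic $f$ with $\nabla^2f\succeq lI$, with diagonal Hessian entries at most $L$, and with a global minimizer $u\in S_s\setminus\{0\}$, such that with probability at least $1/2$,
\[
f(\hat x)-f(u)\ge\frac{\Phi_0}{6}\exp\Bigl(-\frac{8K^{3/2}}{\sqrt{\kappa s}}\Bigr).
\]
\end{theorem}

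\begin{proof}
Let $d=2K$ and $t=\lfloor s/d\rfloor\ge s/(4K)$. Define $\alpha>0$ by $\sinh(\alpha/2)=(\kappa t)^{-1/2}$, so that $\alpha\le4\sqrt{K/(\kappa s)}$. Put $a_i=\cosh(\alpha(d+\frac12-i))$ for $1\le i\le d+1$. In Lemma~\ref{lem:chain}, take
\[
f(x)=-cX_1+\frac L8\sum_{i=1}^{d-1}(X_i-X_{i+1})^2+\frac l2\|x\|^2,\qquad c=\frac L4(a_1-a_2)+\frac{la_1}{t}.
\]
The diagonal Hessian entries are at most $L/2+l\le L$.

Let $u_j=a_i/t$ for $j\in B_i$, and $u_j=0$ outside the blocks. We have $a_{d+1}=a_d$ and $a_{i-1}-2a_i+a_{i+1}=4a_i/(\kappa t)$ for $2\le i\le d$. Together with the choice of $c$, this gives $\nabla f(u)=0$. Moreover, for $1\le i<d$,
\[
0\le a_i-a_{i+1}=2\sinh(\alpha/2)\sinh(\alpha(d-i))\le2a_i/\sqrt{\kappa t}.
\]
Since $\|u\|^2=\sum_{i\le d}a_i^2/t$, we obtain
\[
\Phi_0=\frac L8\sum_{i=1}^{d-1}(a_i-a_{i+1})^2+l\|u\|^2\le\frac32\,l\|u\|^2 .
\]

The $a_i$ are nonincreasing, and $a_{i+K}\ge e^{-\alpha K}a_i$ for $i\le K$. On the event of Lemma~\ref{lem:chain}, it follows that
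\[
f(\hat x)-f(u)\ge\frac l2\|\hat x-u\|^2\ge\frac{l}{2t}\sum_{i=K+1}^{d}a_i^2\ge\frac l4e^{-2\alpha K}\|u\|^2\ge\frac{\Phi_0}{6}e^{-2\alpha K}.
\]
The bound on $\alpha$ completes the proof.
\end{proof}

Thus the power $3/2$ in Corollary~\ref{cor:euclid} is optimal. In particular, no pursuit method has a global quadratic rate that is uniform over this class. The next result matches Theorem~\ref{thm:convex} with $\theta=1/K$, up to logarithms. It applies to all three example kernels of Section 2.

\begin{theorem}\label{thm:lbconvex}
Let $h$ be a $p$-kernel with $\varphi'$ concave on $[0,\infty)$, let $\varrho>0$, and let $n\ge4(K+1)N$. For every $(K,N)$-pursuit method there is a convex $f$ with a global minimizer $u$, satisfying $\|u\|_1=\varrho$ and Assumption~\ref{ass} with $l=0$, such that with probability at least $1/2$,
\[
f(\hat x)-f(u)\ge\frac{(K+1)L}{4}\,\varphi\Bigl(\frac{\varrho}{(K+1)^2}\Bigr).
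\]
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:chain}, take $t=1$, $d=K+1$, $l=0$ and
\[
f(x)=\frac L4\Bigl[\varphi\Bigl(\frac{\varrho}{d}-X_1\Bigr)+\sum_{i=1}^{K}\varphi(X_i-X_{i+1})\Bigr].
\]
This function is coercive in the variables on which it depends, so (a) holds. The derivative $\varphi'$ is odd, increasing, and subadditive on $[0,\infty)$. Hence $|\varphi'(y+\tau)-\varphi'(y)|\le2\varphi'(|\tau|)$, and integration gives $D_\varphi(y+\tau,y)\le2\varphi(\tau)$. Each variable occurs in at most two terms, so (b) holds. Convexity gives (c).

The vector $u$ with entries $\varrho/d$ on the blocks and zero elsewhere has $f(u)=0$. If $X_d=0$, the $d$ arguments of $\varphi$ sum to $\varrho/d$. Jensen's inequality then gives $f(x)\ge\frac{dL}{4}\varphi(\varrho/d^2)$.
\end{proof}

\subsection{Deterministic Methods}

Without randomization, the worst-case number of gradients remains of order $\kappa s$, and the rate without strong convexity remains $1/K$. This holds even if the method opens all but $s$ coordinates.

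\begin{theorem}\label{thm:det}
Let $h=\frac12\|\cdot\|^2$, $0\le l\le L/2$, $16l(K+1)\le Ls$ and $n\ge N+s$. For every deterministic $(K,N)$-pursuit method there are a quadratic $f$, with $\nabla^2f\succeq lI$ and diagonal Hessian entries at most $L$, and a vector $u\in S_s\setminus\{0\}$, such that
\[
f(\hat x)-f(u)\ge\frac{\Phi_0}{4}=\frac{L\|u\|_1^2}{32(K+1)} .
\]
\end{theorem}

\begin{proof}
We build $f$ while the method runs. For $0\le k\le K$, let $O_k$ be the set of coordinates opened after exactly $k$ gradients, and put
\[
f(x)=\frac L8\Bigl[\frac1{K+1}\Bigl(\sum_{j=1}^nx_j-1\Bigr)^2+\sum_{k=0}^K\Bigl(\sum_{j\in O_k}x_j\Bigr)^2\Bigr]+\frac l2\|x\|^2 .
\]
At each moment we answer according to this formula with the current sets $O_k$. Later openings do not change the restriction of $f$ to the current $\R^n_O$. When gradient $k+1$ is queried, the sets $O_0,\dots,O_k$ are complete, and the terms with a larger index have zero gradient at the query point. So all answers agree with the final $f$. Its diagonal Hessian entries are at most $L/2+l\le L$.

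The output is supported on $O_0\cup\dots\cup O_K$. With $\sigma=\sum_j\hat x_j$, the Cauchy--Schwarz inequality gives
\[
f(\hat x)\ge\frac{L\bigl((\sigma-1)^2+\sigma^2\bigr)}{8(K+1)}\ge\frac{f(0)}2,\qquad\text{where } f(0)=\frac{L}{8(K+1)} .
\]
Let $u$ equal $1/s$ on $s$ coordinates that were never opened, and zero elsewhere. Then $\|u\|_1=1$ and $f(u)=l\,h(u)=l/(2s)\le f(0)/4$. Hence $\Phi_0=f(0)$, and the claim follows.
\end{proof}

\begin{corollary}[Gradient complexity of pursuit]\label{cor:main}
Let $h=\frac12\|\cdot\|^2$, $\kappa=L/l\ge2$, $0<\varepsilon\le1/12$, and
\[
K_*=\min\bigl\{s,\ (\kappa s)^{1/3}\log^{2/3}(1/\varepsilon)\bigr\}.
\]
Consider the task of achieving $f(\hat x)\le f(u)+\varepsilon\Phi_0$ with probability at least $2/3$, for every pair $(f,u)$ with $\|u\|_0\le s$ that satisfies Assumption~\ref{ass} at level $N$.
\begin{enumerate}
\item[\rm(i)] ESNP performs the task with $O(K_*\log(\kappa n))$ gradients. One can take $N=O(\kappa s)$ if the second term attains the minimum in $K_*$, and $N=O(\kappa s^3\log(\kappa n))$ otherwise.
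\item[\rm(ii)] If $n\ge4sN$, every $(K,N)$-pursuit method that performs the task has $K=\Omega(K_*)$.
\item[\rm(iii)] If $n\ge N+s$, every deterministic $(K,N)$-pursuit method that performs the task has $K>\kappa s/16-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $\eta=1/3$. If $K_*=s$, apply Theorem~\ref{thm:finite}. Otherwise apply Corollary~\ref{cor:euclid}, in which $\Lambda=O(\log(\kappa n))$. If the resulting $K$ exceeds $4\kappa s$, use Theorem~\ref{thm:super}(ii) with $K=\lfloor4\kappa s\rfloor+1$ and $r=\theta=1$ instead.

For (ii), Theorem~\ref{thm:lb} forces $2K>s$ or $8K^{3/2}\ge\sqrt{\kappa s}\,\ln(1/(6\varepsilon))$. Part (iii) follows from Theorem~\ref{thm:det}.
\end{proof}

\section{Conclusions}

A Bregman step on the sampling distribution, combined with exact refitting, gives Newton pursuit a global superlinear rate at relaxed sparsity. The rate requires restricted relative strong convexity and smoothness along single coordinates. In the Euclidean case and in high dimension, it is optimal among pursuit methods up to a logarithmic factor, and no deterministic pursuit method attains it.

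Several questions remain. We have not determined the exact logarithmic factor, or the optimal superlinear rate for kernels with $p<2$. We do not know whether the support in Theorem~\ref{thm:finite} can be reduced to $O(\kappa s)$. The constants have not been optimized, and inexact refitting and numerical performance have not been studied.

\end{document}
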